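# A short proof of the convergence rate of FunCast

Claude

*Autonomous unpublished manuscript*

**Abstract**

FunCast is a functional model, due to Sezgin, Jacques, Mokrani and Allio, that forecasts the continuation of a curve from its past and from the past of covariates. Its main theoretical guarantee bounds the predictive risk by $\mathcal O\big(K^3p^2qTH\sigma^2/(nm_2)\big)$ for well-conditioned problems. In this work, we derive this rate from one variance computation and one use of the Cauchy–Schwarz inequality. The proof needs no lemma and removes a factor $K^2(p+1)^2$ from the bound. As a complement, we compute the risk exactly. This identifies when the rate holds and shows that the eigenvalue in the original constant must be normalized.

**Keywords:** Functional Data Analysis, Functional Regression, Least Squares, Prediction Variance.

## 1 Introduction

Functional data analysis studies samples of curves, usually through their coordinates in a basis (Ramsay and Silverman 2005). One of its forecasting tasks is to extend a curve observed on $[0,T]$ to $[T,T+H]$. Goldberg et al. (2014) treat this task without covariates. Sezgin et al. (n.d.) include covariates through the FunCast model, and their Theorem 3 gives its predictive risk the rate

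$$
\mathcal O\left(\frac{K^3p^2qTH\sigma^2}{nm_2}\right). \tag{1}
$$

Here $n$ curves are each measured at $m_2$ future times with noise variance $\sigma^2$, there are $p$ covariates, and $K$ and $q$ are basis sizes.

Theirs is the only earlier proof of (1) that we know. A first lemma bounds the error on the expansion coefficients, and a second transfers this bound to the functional parameters. Two triangle inequalities and three Cauchy–Schwarz inequalities then transfer it to the forecast. In this work, we do not estimate the parameter error at all. At a fixed time, the forecast error is a weighted sum of uncorrelated noise variables, and its variance gives the rate directly.

The tools are classical. The variance of a least squares prediction is textbook material (Seber and Lee 2003; Bach 2024), and its integral is a standard criterion in experimental design (Box and Draper 1959). Our complement uses the product structure of the growth curve model (Potthoff and Roy 1964) and compares discrete with continuous Gram matrices, as in Cohen et al. (2013). A related exact identity is obtained by Yap et al. (2026, Proposition 3.1) for ridge function-on-function regression, with the error measured on the observation grid rather than over the interval. Our contribution is the application of these tools to FunCast.

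Section 2 recalls the model, Section 3 states and proves the rate, Section 4 examines the role of conditioning, and Section 5 concludes.

## 2 The functional model

### 2.1 Model definition

Let $H_1=L^2([0,T])$ and $H_2=L^2([T,T+H])$, and write $[a:b]$ for the integers from $a$ to $b$. Realization $i\in[1:n]$ consists of predictors $X^{(1)}_{i,0},\dots,X^{(1)}_{i,p}\in H_1$ and a future curve $Y^{(2)}_i$. The predictor with index $0$ is the past of the target. Given basis functions $\psi_1,\dots,\psi_K$ in $H_2$, the FunCast forecast is

$$
\hat Y^{(2)}_i(t;\beta)=\sum_{k=1}^K\sum_{\ell=0}^p\langle X^{(1)}_{i,\ell};\beta_{k,\ell}\rangle_{H_1}\,\psi_k(t). \tag{2}
$$

Each parameter has the form $\beta_{k,\ell}=\sum_{r=1}^{q_\ell}b_{k,\ell,r}B_{\ell,r}$, with known basis functions $B_{\ell,r}\in H_1$. We set $q=q_0+\dots+q_p$ and collect the coefficients in $\mathbf b\in\mathbb R^{Kq}$.

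### 2.2 Model optimization

Expanding the parameters in (2) gives $\hat Y^{(2)}_i(t;\beta)=\mathbf x_i(t)^\top\mathbf b$, where $\mathbf x_i(t)\in\mathbb R^{Kq}$ has entries

$$
[\mathbf x_i(t)]_{k,\ell,r}=\langle X^{(1)}_{i,\ell};B_{\ell,r}\rangle_{H_1}\,\psi_k(t). \tag{3}
$$

This is the vector in Equation (8) of Sezgin et al., written entry by entry. Their expansion of the covariates in a further basis is allowed but not needed.

The future curves are measured at times $t_1,\dots,t_{m_2}$ in $(T,T+H]$. Let $\mathbf y\in\mathbb R^{nm_2}$ contain the values $Y^{(2)}_i(t_j)$, and let $\mathbf X$ have the corresponding rows $\mathbf x_i(t_j)^\top$. The fitted parameters $\hat\beta$ are those whose coefficients $\hat{\mathbf b}$ minimize $\|\mathbf y-\mathbf X\mathbf b\|_2^2$. Setting the gradient to zero gives

$$
\mathbf X^\top\mathbf X\,\hat{\mathbf b}=\mathbf X^\top\mathbf y. \tag{4}
$$

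## 3 Theoretical convergence analysis

### 3.1 Assumptions

We work in the setting of Sezgin et al., where the realizations are independent and the predictors are deterministic. For random predictors, the assumptions and expectations are read conditionally on them. The following are their Assumptions 3 to 6.

**Assumption 1** For some parameters $\beta^*$ with coefficients $\mathbf b^*$, we have $Y^{(2)}_i(t)=\hat Y^{(2)}_i(t;\beta^*)+\varepsilon_i(t)$. The noise is centered, has variance $\sigma^2<\infty$, and is uncorrelated at distinct times.

**Assumption 2** $\mathbf X^\top\mathbf X$ is nonsingular.

**Assumption 3** Every predictor satisfies $|X^{(1)}_{i,\ell}|\le M_X$ on $[0,T]$.

**Assumption 4** Every basis function $\psi_k$ satisfies $|\psi_k|\le M_\psi$ on $[T,T+H]$.

In vector form, Assumption 1 gives $\mathbf y=\mathbf X\mathbf b^*+\boldsymbol\varepsilon$ with $E[\boldsymbol\varepsilon\boldsymbol\varepsilon^\top]=\sigma^2\mathbf I_{nm_2}$. Let $\mathbf G_\ell$ be the Gram matrix of $B_{\ell,1},\dots,B_{\ell,q_\ell}$ in $H_1$, and put

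$$
\lambda_B=\max_{\ell}\lambda_{\max}(\mathbf G_\ell),\qquad
\lambda=\lambda_{\min}\left(\frac{\mathbf X^\top\mathbf X}{nm_2}\right)>0.
$$

### 3.2 Convergence rate

The forecast error and the predictive risk are

$$
e_i(t)=\hat Y^{(2)}_i(t;\hat\beta)-\hat Y^{(2)}_i(t;\beta^*),\qquad
\mathcal R_{\rm pred}(\hat\beta,\beta^*)=\frac1n\sum_{i=1}^nE\big[\|e_i\|_{H_2}^2\big].
$$

**Theorem 1** *Suppose that Assumptions 1 to 4 hold, and let $C=M_X^2M_\psi^2\lambda_B/\lambda$. Then*

$$
\mathcal R_{\rm pred}(\hat\beta,\beta^*)\le C\,\frac{KqTH\sigma^2}{nm_2}. \tag{5}
$$

**Comparison with the original rate**

For $p\ge1$ we have $K\le K^3p^2$, so (5) implies (1). It also covers $p=0$. With its constants written out, the proof of Sezgin et al. yields

$$
\mathcal R_{\rm pred}(\hat\beta,\beta^*)\le C\,\frac{K^3(p+1)^2qTH\sigma^2}{nm_2}, \tag{6}
$$

which is larger than (5) by the factor $K^2(p+1)^2$.

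**Normalization of the eigenvalue**

Sezgin et al. write $\lambda_X=\lambda_{\min}(\mathbf X^\top\mathbf X)$ where we write $\lambda$. However, the trace identity in the proof of their Lemma 1 carries a factor $1/(nm_2)$, which is correct only if $\mathbf X^\top\mathbf X$ is divided by $nm_2$. Their argument therefore establishes (6) with the same constant $C$ as ours, and in both proofs a well-conditioned problem is one where $\lambda$ stays away from zero. Section 4.2 shows that the version without normalization is false.

### 3.3 Proof of Theorem 1

Fix $i$ and $t$, and write $\mathbf x=\mathbf x_i(t)$. By (4), $e_i(t)=\mathbf x^\top(\hat{\mathbf b}-\mathbf b^*)=\mathbf w^\top\boldsymbol\varepsilon$ with $\mathbf w=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf x$. Hence

$$
E\big[e_i(t)^2\big]=\sigma^2\|\mathbf w\|_2^2=\sigma^2\,\mathbf x^\top(\mathbf X^\top\mathbf X)^{-1}\mathbf x\le\frac{\sigma^2\|\mathbf x\|_2^2}{\lambda nm_2}. \tag{7}
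$$

By (3) and the Cauchy–Schwarz inequality, each of the $Kq$ entries of $\mathbf x$ has square at most

$$
\|X^{(1)}_{i,\ell}\|_{H_1}^2\,\|B_{\ell,r}\|_{H_1}^2\,\psi_k(t)^2\le M_X^2T\cdot\lambda_B\cdot M_\psi^2,
$$

since $\|B_{\ell,r}\|_{H_1}^2$ is a diagonal entry of $\mathbf G_\ell$. Thus $E[e_i(t)^2]\le CKqT\sigma^2/(nm_2)$. Integrating over $t\in[T,T+H]$ and averaging over $i$ gives (5). $\square$

## 4 Role of conditioning

The proof of the rate is complete. This section addresses a separate question: what remains of (1) when $\lambda$ is allowed to approach zero.

### 4.1 Exact risk

Write $\boldsymbol\psi(t)=[\psi_1(t),\dots,\psi_K(t)]^\top$ and define

$$
\mathbf S=\frac1{m_2}\sum_{j=1}^{m_2}\boldsymbol\psi(t_j)\boldsymbol\psi(t_j)^\top,\qquad
\boldsymbol\Gamma=\frac1H\int_T^{T+H}\boldsymbol\psi(t)\boldsymbol\psi(t)^\top dt.
$$

**Theorem 2** *Under Assumptions 1 and 2, the matrix $\mathbf S$ is invertible and*

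$$
\mathcal R_{\rm pred}(\hat\beta,\beta^*)=\rho\,\frac{KqH\sigma^2}{nm_2},\qquad\text{where }\ \rho=\frac1K\operatorname{Tr}(\mathbf S^{-1}\boldsymbol\Gamma).
$$

*Proof of Theorem 2* Let $\mathbf z_i\in\mathbb R^q$ have entries $\langle X^{(1)}_{i,\ell};B_{\ell,r}\rangle_{H_1}$, and let $\mathbf A=\sum_i\mathbf z_i\mathbf z_i^\top$. After reordering the coordinates, (3) reads $\mathbf x_i(t)=\mathbf z_i\otimes\boldsymbol\psi(t)$. Hence $\mathbf X^\top\mathbf X=m_2\,\mathbf A\otimes\mathbf S$, and both factors are invertible by Assumption 2. The equalities in (7), which use only Assumptions 1 and 2, become

$$
E\big[e_i(t)^2\big]=\frac{\sigma^2}{m_2}\,\big(\mathbf z_i^\top\mathbf A^{-1}\mathbf z_i\big)\big(\boldsymbol\psi(t)^\top\mathbf S^{-1}\boldsymbol\psi(t)\big).
$$

The first bracket sums over $i$ to $\operatorname{Tr}(\mathbf A^{-1}\mathbf A)=q$. The second integrates to $H\operatorname{Tr}(\mathbf S^{-1}\boldsymbol\Gamma)$. Dividing by $n$ gives the result. $\square$

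**Impact of the measurement times**

Fix the bases, $T$, $H$, $p\ge1$ and $\sigma>0$. By Theorem 2, the rate (1) holds along a sequence of designs if and only if $\rho$ stays bounded. This quantity does not involve the predictors. In particular, Assumptions 1 and 2 suffice, with no lower bound on $\lambda$, in two common cases.

- If the grid is fixed and $n\to\infty$, then $\rho$ is constant.
- If the $\psi_k$ are continuous, $t_j=T+jH/m_2$ and $m_2\to\infty$, then $\rho\to1$. Indeed, $\mathbf S\to\boldsymbol\Gamma$ by Riemann sums. The limit is invertible because $\mathbf v^\top\boldsymbol\Gamma\mathbf v=0$ forces $\mathbf v^\top\boldsymbol\psi\equiv0$, hence $\mathbf S\mathbf v=0$ and $\mathbf v=0$.

### 4.2 An ill-conditioned example

Take $T=H=K=p=q_0=q_1=1$, an even $n$, and data satisfying Assumption 1 with $\sigma>0$. Set

$$
B_{0,1}=B_{1,1}=1,\quad X^{(1)}_{i,0}=1,\quad X^{(1)}_{i,1}=(-1)^i,\quad\psi_1(t)=t-1,\quad t_j=1+\frac{j}{\sqrt{1^2+\dots+m_2^2}}.
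$$

Then $\mathbf A=n\mathbf I_2$, $\mathbf S=1/m_2$ and $\boldsymbol\Gamma=1/3$. For every $m_2$, Assumptions 1 to 4 hold with $\mathbf X^\top\mathbf X=n\mathbf I_2$ and $M_X=M_\psi=\lambda_B=1$. Yet Theorem 2 gives

$$
\mathcal R_{\rm pred}(\hat\beta,\beta^*)=\frac{2\sigma^2}{3n},
$$

which does not decrease with $m_2$. So (1) cannot hold with a constant depending only on $M_X$, $M_\psi$, $\lambda_B$ and the unnormalized eigenvalue $\lambda_X=n$. The normalized eigenvalue is $\lambda=1/m_2$, and Theorem 1 gives the valid bound $2\sigma^2/n$.

## 5 Conclusion

The convergence rate of FunCast follows from the variance of a single forecast value. This argument uses the original assumptions, dispenses with both intermediate lemmas, and improves the dependence on $K$ and $p$. The same variance formula gives the exact risk, which is asymptotic to $KqH\sigma^2/(nm_2)$ for continuous bases on fine equidistant grids.

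Two extensions would be useful. The first is noise correlated along each curve, for which a finer grid need not bring a gain of order $1/m_2$. The second is a target outside the chosen bases, for which an approximation error must be added to the variance studied here.

## References

Bach, F.: Learning Theory from First Principles. MIT Press, Cambridge, MA (2024)

Box, G.E.P., Draper, N.R.: A basis for the selection of a response surface design. Journal of the American Statistical Association **54**(287), 622–654 (1959)

Cohen, A., Davenport, M.A., Leviatan, D.: On the stability and accuracy of least squares approximations. Foundations of Computational Mathematics **13**(5), 819–834 (2013)

Goldberg, Y., Ritov, Y., Mandelbaum, A.: Predicting the continuation of a function with applications to call center data. Journal of Statistical Planning and Inference **147**, 53–65 (2014)

Potthoff, R.F., Roy, S.N.: A generalized multivariate analysis of variance model useful especially for growth curve problems. Biometrika **51**(3–4), 313–326 (1964)

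Ramsay, J.O., Silverman, B.W.: Functional Data Analysis. Springer, New York (2005)

Seber, G.A.F., Lee, A.J.: Linear Regression Analysis, 2nd edn. Wiley, Hoboken (2003)

Sezgin, S., Jacques, J., Mokrani, K., Allio, S.: FunCast: a forecasting model for functional data using covariates. Manuscript (n.d.)

Yap, Z.J., Pathmanathan, D., Dabo-Niang, S., Shang, H.L.: Structural regularisation for second-order function-on-function regression. arXiv:2612.05033 (2026)
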